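# Full Hadamard well-posedness for almost every parameter in vector optimization on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, a two-sided form of Hadamard well-posedness under Γ_C-convergence is studied for strongly lower C-semicontinuous vector optimization problems on a compact metric space S. A term ⟨θ, Φ(x)⟩q is added to the objective, where Φ : S → R^k is continuous and q is an interior point of the ordering cone. It is shown that, for m criteria and a fixed tolerance, every such problem becomes well-posed for almost every θ if and only if Φ is injective and only countably many points of Φ(S) are convex combinations of at most m other points of Φ(S). The exceptional parameters then form a set of Hausdorff dimension at most k − 1. For S ⊂ R^d, it follows that d + 1 parameters suffice. Fewer do not if S has interior points and m ≥ 2.

**Keywords** Vector optimization · Γ_C-convergence · Hadamard well-posedness · Generic stability · Convex position

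## 1 Introduction

Well-posedness of an optimization problem is usually understood in one of two senses. That of Tykhonov concerns minimizing sequences of a fixed problem, while that of Hadamard concerns the behaviour of solutions when the data change. For vector-valued data, Oppezzi and Rossi [14] defined Γ_C-convergence and obtained a convergence theorem for approximate minimizers. Li and Zhang [10, Theorem 4.1] proved that, if $f_n$ Γ_C-converges to a strongly upper C-semicontinuous function $f$, then for small $\varepsilon\ge0$ cluster points of weak $\varepsilon q$-efficient solutions for $f_n$ are weak $\varepsilon q$-efficient for $f$. Related notions were later studied for set-valued problems, families of Pareto problems and set optimization problems, see [5,15,20].

The theorem of Li and Zhang does not say that every solution of the limit problem is approached by solutions of the perturbed problems, and this can fail. Lucchetti and Miglierina [11] and Lalitha and Chatterjee [9] obtained lower convergence under assumptions of convexity type. Nghi et al. [13] obtained it for linear perturbations of nonconvex problems with a single weak efficient solution. Yu [19] showed that most continuous problems on compact sets, in the sense of Baire category, are stable under uniform perturbations, and Xiang and Zhou [18] characterized stable efficient solutions. Rocca [16] investigated genericity of well-posed vector problems. In the generic results of [16,19], the objective ranges over an infinite-dimensional space of functions.

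In this paper, we strengthen the inclusion of Li and Zhang to convergence of the efficient and weak efficient solution sets. We do so for almost all members of a family
$$f_\theta(x)=f(x)+\langle\theta,\Phi(x)\rangle q,\qquad \theta\in R^k,$$
and we determine exactly which continuous maps Φ achieve this for every $f$ (Theorem 4.2). Perturbations along a fixed positive vector $q$ are familiar from vector variational principles, see [3]. The feasible set is a compact metric space, the objectives are strongly lower C-semicontinuous, and the tolerance $\varepsilon\ge0$ is fixed in advance. Neither convexity nor upper semicontinuity is assumed. The condition on Φ depends on the number of criteria, but not on the cone or the tolerance. For one criterion and $\varepsilon=0$, its sufficiency is the classical fact that almost every linear perturbation has a unique minimizer. For two or more criteria, the characterization is new to the best of our knowledge.

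Three sections follow. Section 2 contains the definitions and an example. In Sect. 3, we study the minimizers of the scalarized problems. In Sect. 4, we remove upper semicontinuity from the theorem of Li and Zhang, prove the characterization and derive its consequences.

## 2 Preliminaries and notations

Let $Y\ne\{0\}$ be a real topological vector space, $C\subset Y$ a closed convex pointed cone and $q\in\operatorname{int}C$. We write $y\le y'$ for $y'-y\in C$ and put $m=\dim Y\in\{1,2,\dots,\infty\}$. Unless otherwise stated, $S$ is a nonempty compact metric space. Finite sets are regarded as countable.

Every element of $\operatorname{int}C$ dominates a positive multiple of $q$. Hence the notions used in [10,14] can be written as follows.

**Definition 2.1** [14] Let $f_n,f:S\to Y$. We write $f_n\xrightarrow{\Gamma_C}f$ if, for every $x\in S$ and $\eta>0$:

(i) for each neighborhood $U$ of $x$ and all large $n$, there is $x_n\in U$ with $f_n(x_n)\le f(x)+\eta q$;

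(ii) there is a neighborhood $U$ of $x$ such that, for all large $n$, $f_n\ge f(x)-\eta q$ on $U$.

**Definition 2.2** A function $f:S\to Y$ is strongly lower C-semicontinuous (C-lsc for short) if, for every $x\in S$ and $\eta>0$, we have $f\ge f(x)-\eta q$ on a neighborhood of $x$.

**Lemma 2.1** [14, Proposition 2.6] *Every Γ_C-limit is C-lsc.*

We denote by $(S,f)$ the problem of minimizing $f$ over $S$.

**Definition 2.3** [8] For $\varepsilon\ge0$, the sets of $\varepsilon q$-efficient and weak $\varepsilon q$-efficient solutions of $(S,f)$ are
$$\operatorname{Eff}(f,\varepsilon)=\{x\in S:(f(x)-\varepsilon q-C\setminus\{0\})\cap f(S)=\emptyset\},$$
$$\operatorname{WEff}(f,\varepsilon)=\{x\in S:(f(x)-\varepsilon q-\operatorname{int}C)\cap f(S)=\emptyset\}.$$

Clearly $\operatorname{Eff}(f,0)\subset\operatorname{Eff}(f,\varepsilon)\subset\operatorname{WEff}(f,\varepsilon)$.

For $A_n\subset S$, the set $\operatorname{Limsup}_nA_n$ consists of the limits of sequences $x_{n_i}\in A_{n_i}$ with $n_i\to\infty$. The set $\operatorname{Liminf}_nA_n$ consists of the points each of whose neighborhoods meets $A_n$ for all large $n$.

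Given $f_n\xrightarrow{\Gamma_C}f$, Li and Zhang [10] call $(S,f)$ *extended Hadamard well-posed* with respect to $\{f_n\}$ if $\operatorname{Limsup}_n\operatorname{WEff}(f_n,\varepsilon)\subset\operatorname{WEff}(f,\varepsilon)$ for all small $\varepsilon\ge0$. We consider a two-sided notion.

**Definition 2.4** Let $f$ be C-lsc and $\varepsilon\ge0$. The problem $(S,f)$ is *fully Hadamard well-posed at level* $\varepsilon$ if
$$\operatorname{Limsup}_n\operatorname{WEff}(f_n,\varepsilon_n)\subset\operatorname{WEff}(f,\varepsilon)\subset\operatorname{Liminf}_n\operatorname{Eff}(f_n,\varepsilon_n)\tag{1}$$
for all C-lsc functions $f_n\xrightarrow{\Gamma_C}f$ and all $\varepsilon_n\ge0$ with $\varepsilon_n\to\varepsilon$.

*Remark 2.1* By (1), both $\operatorname{Eff}(f_n,\varepsilon_n)$ and $\operatorname{WEff}(f_n,\varepsilon_n)$ converge to $\operatorname{WEff}(f,\varepsilon)$ in the sense of Painlevé–Kuratowski. Since $S$ is compact, they also converge in the Hausdorff distance. The choice $f_n=f$, $\varepsilon_n=\varepsilon$ shows that $\operatorname{WEff}(f,\varepsilon)$ is the closure of $\operatorname{Eff}(f,\varepsilon)$.

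The following example shows that this property can fail on an open set of parameters.

*Example 2.1* Let $S=[-1,1]$, $Y=R^2$, $C=R^2_+$, $q=(1,1)$ and
$$g(x)=(x-x^2,\,-x-x^2)+\theta xq,\qquad|\theta|<1.$$
Then
$$g(x)-g(1)=(1-x)(x-\theta,\ 2+x-\theta),\qquad g(x)-g(-1)=(1+x)(2-x+\theta,\ \theta-x).$$
So the points of $(\theta,1)$ are strictly dominated by $1$, and those of $(-1,\theta)$ by $-1$. Moreover, $g_1\ge g_1(\theta)$ on $[\theta,1]$ and $g_2\ge g_2(\theta)$ on $[-1,\theta]$. It follows that $\operatorname{WEff}(g,0)=\{-1,\theta,1\}$ and $\operatorname{Eff}(g,0)=\{-1,1\}$. Both sets depend continuously on θ, but by Remark 2.1 none of these problems is fully Hadamard well-posed at level 0.

In this example, the set $(-1,1)$ has the following property.

**Definition 2.5** An open set $U\subset S$ is *removable* for $(f,\varepsilon)$ if it meets $\operatorname{WEff}(f,\varepsilon)$ and, for every $x\in U$, there is $y\in S\setminus U$ with $f(y)\le f(x)-\varepsilon q$.

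Let $H$ be $R^k$ ($k\ge1$) or $\ell_2$, with norm $|\cdot|$, and let $\Phi:S\to H$ be continuous. For a C-lsc function $f$, the functions $f_\theta=f+\langle\theta,\Phi(\cdot)\rangle q$ are C-lsc as well. We put
$$E(f,\varepsilon)=\{\theta\in H:(S,f_\theta)\text{ is not fully Hadamard well-posed at level }\varepsilon\},$$
$$B_m(\Phi)=\{x\in S:\Phi(x)\in\operatorname{conv}\Phi(F)\text{ for a finite }F\subset S\setminus\{x\}\text{ with at most }m\text{ points}\}.$$

A *Lipschitz hypersurface* in $H$ is a set $\{z+\psi(z)v:z\perp v\}$, where $|v|=1$ and $\psi:v^\perp\to R$ is Lipschitz. We call a subset of $R^k$ *thin* if it is covered by countably many Lipschitz images of subsets of $R^{k-1}$. A thin set has Hausdorff dimension at most $k-1$, and hence Lebesgue measure zero.

## 3 Scalarization of parametric families of vector-valued functions

In this section, we show that for most θ a removable set forces a convex dependence among the minimizers of a scalarized problem. We then bound the dimension of such sets of minimizers. We use the functional
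$$\xi(y)=\inf\{s\in R:y\in sq-C\},\qquad y\in Y,$$
whose properties are standard.

**Lemma 3.1** (see [4]) *The functional ξ is finite, continuous, sublinear and monotone, and $\xi(y+sq)=\xi(y)+s$ for $s\in R$. Moreover, $\{\xi\le0\}=-C$ and $\{\xi<0\}=-\operatorname{int}C$.*

Consequently, $\|y\|=\max\{\xi(y),\xi(-y)\}$ is a norm, ξ is 1-Lipschitz for this norm, and $y\le\|y\|q$. If $f$ is C-lsc, then $\xi(f(\cdot)-a)$ is lower semicontinuous for each $a\in Y$.

For given $f$ and ε, define
$$h_\theta(x,y)=\xi(f_\theta(y)-f_\theta(x))+\varepsilon=\xi(f(y)-f(x))+\varepsilon+\langle\theta,\Phi(y)-\Phi(x)\rangle.$$
By Lemma 3.1,
$$x\in\operatorname{WEff}(f_\theta,\varepsilon)\iff h_\theta(x,\cdot)\ge0\text{ on }S,\tag{2}$$
$$f_\theta(y)\le f_\theta(x)-\varepsilon q\iff h_\theta(x,y)\le0.\tag{3}$$

For $G\subset H$, let $\partial^*G$ be the set of all $\theta\notin G$ for which there are a unit vector $v$ and $\delta>0$ such that
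$$\theta+sw\in G\quad\text{whenever }0<s\le\delta\text{ and }|w-v|\le\delta.$$
The next lemma is a form of the classical cone criterion for rectifiability, cf. [12, Chap. 15].

**Lemma 3.2** *For every $G\subset H$, the set $\partial^*G$ is covered by countably many Lipschitz hypersurfaces.*

*Proof* After decreasing δ, we may take δ rational and $v$ in a fixed countable dense subset of the unit sphere. Split the set of points belonging to one pair $(v,\delta)$ into countably many pieces of diameter at most δ.

Let $\theta,\theta'$ lie in one piece, and order them so that $\theta'-\theta=sv+z$ with $z\perp v$ and $0\le s\le\delta$. If $|z|<\delta s$, then $\theta'=\theta+s(v+z/s)\in G$, which is impossible. Hence $s\le|z|/\delta$. So the piece is the graph of a Lipschitz function on a subset of $v^\perp$, and this function has a Lipschitz extension to $v^\perp$. □

**Proposition 3.1** *Let $f$ be C-lsc and $\varepsilon\ge0$. There is a set $N_1\subset H$, covered by countably many Lipschitz hypersurfaces, with the following property. If $\theta\notin N_1$ and $(f_\theta,\varepsilon)$ has a removable set, then there are $x\in\operatorname{WEff}(f_\theta,\varepsilon)$ and a nonempty compact set $T\subset S\setminus\{x\}$ such that*
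$$h_\theta(x,\cdot)=0\text{ on }T,\qquad\Phi(x)\in\overline{\operatorname{conv}}\,\Phi(T).\tag{4}$$

*Proof* Let $\mathcal B$ be a countable base of open sets of $S$. Put
$$G_U=\{\theta:\text{there is }x\in U\text{ with }h_\theta(x,\cdot)>0\text{ on }S\setminus U\},\qquad N_1=\bigcup_{U\in\mathcal B}\partial^*G_U.$$
By Lemma 3.2, $N_1$ is covered as required.

Let $\theta\notin N_1$ and let $U$ be removable for $(f_\theta,\varepsilon)$. Choose $x\in U\cap\operatorname{WEff}(f_\theta,\varepsilon)$. Every open subset of $U$ containing $x$ is removable, so we may assume $U\in\mathcal B$. By (3), $\theta\notin G_U$, and the set
$$T=\{y\in S\setminus U:h_\theta(x,y)\le0\}$$
is nonempty. It is compact, and $h_\theta(x,\cdot)=0$ on $T$ by (2).

Suppose that $\Phi(x)\notin\overline{\operatorname{conv}}\,\Phi(T)$. By separation, there are a unit vector $v$ and $\beta>0$ such that the open set
$$V=\{y\in S:\langle v,\Phi(y)-\Phi(x)\rangle>2\beta\}$$
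contains $T$. On the compact set $S\setminus(U\cup V)$, the function $h_\theta(x,\cdot)$ is positive and lower semicontinuous, so it is at least some $\beta'>0$.

Let $M=\operatorname{diam}\Phi(S)$, and choose $\delta\in(0,1]$ with $\delta M\le\beta$ and $2\delta M<\beta'$. For $0<s\le\delta$ and $|w-v|\le\delta$, the number
$$h_{\theta+sw}(x,y)=h_\theta(x,y)+s\langle w,\Phi(y)-\Phi(x)\rangle$$
is at least $s\beta>0$ for $y\in V$, and at least $\beta'-2\delta M>0$ for $y\in S\setminus(U\cup V)$. Thus $\theta+sw\in G_U$. Therefore $\theta\in\partial^*G_U$, a contradiction. □

For $a\in Y$, let $\operatorname{val}(a,\theta)$ and $\operatorname{Inf}(a,\theta)$ be the minimum value and the set of minimizers of
$$y\mapsto\xi(f(y)-a)+\langle\theta,\Phi(y)\rangle,\qquad y\in S.$$
The next theorem is a parametric variant of the rectifiability of singular sets of convex functions, see [1]. Its exceptional set does not depend on $a$.

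**Theorem 3.1** *Assume that $H=R^k$, $m<\infty$ and $f$ is C-lsc. There is a thin set $N_2$ such that, for all $\theta\notin N_2$ and all $a\in Y$, the affine hull of $\Phi(\operatorname{Inf}(a,\theta))$ has dimension at most $m-1$.*

*Proof* There is nothing to prove if $m>k$, so let $m\le k$. Since $\operatorname{Inf}(a+sq,\theta)=\operatorname{Inf}(a,\theta)$, we may restrict $a$ to a complement $Y'$ of $Rq$. It has dimension $m-1$.

Consider the countably many tuples $(p_0,\dots,p_m,\rho)$ in which $\rho>0$ is rational, the points $p_j\in R^k$ are rational and affinely independent, and
$$\max_j|\langle u,p_j-p_0\rangle|\ge4\rho|u|\quad\text{for all }u\in L:=\operatorname{span}\{p_j-p_0:1\le j\le m\}.\tag{5}$$
With each tuple we associate the set $Z$ of all $(a,\theta)\in Y'\times R^k$ such that, for every $j$, some $y\in\operatorname{Inf}(a,\theta)$ satisfies $|\Phi(y)-p_j|\le\rho$.

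If $\Phi(\operatorname{Inf}(a,\theta))$ contains $m+1$ affinely independent points, then $(a,\theta)$ belongs to one of the sets $Z$. Indeed, for small ρ, (5) holds for all choices of the $p_j$ within distance ρ of those points. It therefore suffices to show that the projection of each $Z$ to $R^k$ is thin.

Let $(a,\theta),(a',\theta')\in Z$. Use a point of $\operatorname{Inf}(a,\theta)$ whose image is within ρ of $p_j$ as a competitor for $(a',\theta')$, and then exchange the two pairs. This gives
$$|\operatorname{val}(a',\theta')-\operatorname{val}(a,\theta)-\langle\theta'-\theta,p_j\rangle|\le\|a'-a\|+\rho|\theta'-\theta|.$$
Comparing the indices $j$ and $0$, we get
$$|\langle\theta'-\theta,p_j-p_0\rangle|\le2\|a'-a\|+2\rho|\theta'-\theta|.$$
Write $\theta'-\theta=u+z$ with $u\in L$ and $z\in L^\perp$. By (5), $4\rho|u|\le2\|a'-a\|+2\rho(|u|+|z|)$, that is,
$$|u|\le\rho^{-1}\|a'-a\|+|z|.$$
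Hence, on $Z$, the vector θ is a Lipschitz function of $a$ and of the projection of θ onto $L^\perp$. These variables range over a subset of a space of dimension $(m-1)+(k-m)=k-1$. □

## 4 Full Hadamard well-posedness properties of vector optimization problems

In this section, we first treat a single problem and then pass to families. The scalarization functional used in [10] is $\varphi_{x,\varepsilon}(y)=\xi(y-f(x))+\varepsilon$.

**Theorem 4.1** *Let $S$ be any nonempty topological space, $f_n\xrightarrow{\Gamma_C}f$, $\varepsilon_n\ge0$ and $\varepsilon_n\to\varepsilon$. Then*

(i) *$\limsup_n\inf_S\varphi_{x_n,\varepsilon_n}\circ f_n\le\inf_S\varphi_{\bar x,\varepsilon}\circ f$ whenever $x_n\to\bar x$ in $S$;*

(ii) *$\operatorname{Limsup}_n\operatorname{WEff}(f_n,\varepsilon_n)\subset\operatorname{WEff}(f,\varepsilon)$.*

*If $S$ is a compact metric space, $f$ is any C-lsc function and $\varepsilon\ge0$, then*

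(iii) *$(S,f)$ is fully Hadamard well-posed at level ε if and only if $(f,\varepsilon)$ has no removable set.*

*Proof* (i), (ii) Fix $\bar x,y\in S$ and $\eta>0$. By Definition 2.1 and Lemma 2.1, there are points $y_n$ and a neighborhood $U$ of $\bar x$ such that, for large $n$ and all $x\in U$,
$$f_n(y_n)\le f(y)+\eta q,\qquad f_n(x)\ge f(\bar x)-\eta q,\qquad f(x)\ge f(\bar x)-\eta q.$$
Hence, for large $n$ and all $x\in U$, both $\xi(f_n(y_n)-f(x))+\varepsilon_n$ and $\xi(f_n(y_n)-f_n(x))+\varepsilon_n$ are at most
$$\xi(f(y)-f(\bar x))+\varepsilon+3\eta.\tag{6}$$
The first bound gives (i), since $y$ and η are arbitrary. If $\bar x\notin\operatorname{WEff}(f,\varepsilon)$, we can choose $y$ and η so that (6) is negative. By the second bound, $U$ misses $\operatorname{WEff}(f_n,\varepsilon_n)$ for large $n$. This gives (ii).

(iii) Let $U$ be removable. The C-lsc functions $f_n=f+\frac1n\operatorname{dist}(\cdot,S\setminus U)q$ Γ_C-converge to $f$, and $\operatorname{WEff}(f_n,\varepsilon)\cap U=\emptyset$. Since $U$ meets $\operatorname{WEff}(f,\varepsilon)$, (1) fails.

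Conversely, assume that there is no removable set, and let $f_n,\varepsilon_n$ be as in Definition 2.4. By (ii), it suffices to show that every open set $U$ meeting $\operatorname{WEff}(f,\varepsilon)$ meets $\operatorname{Eff}(f_n,\varepsilon_n)$ for large $n$.

Since $U$ is not removable and $S\setminus U$ is compact, there are $x\in U$ and $\eta>0$ with
$$\xi(f(y)-f(x))+\varepsilon\ge3\eta\quad\text{for all }y\in S\setminus U.$$
Cover $S\setminus U$ by finitely many neighborhoods given by Definition 2.1(ii). For large $n$, we obtain $\xi(f_n(y)-f(x))+\varepsilon\ge2\eta$ on $S\setminus U$. For large $n$, there is also $x_n\in U$ with $f_n(x_n)\le f(x)+\eta q$, and $|\varepsilon_n-\varepsilon|<\eta$. Then $\xi(f_n(y)-f_n(x_n))+\varepsilon_n>0$ on $S\setminus U$, so
$$T_n:=\{y\in S:f_n(y)\le f_n(x_n)-\varepsilon_nq\}\subset U.$$

If $T_n=\emptyset$, then $x_n\in\operatorname{Eff}(f_n,\varepsilon_n)$. Otherwise, consider the nonempty compact sets $\{z:f_n(z)\le f_n(y)\}\subset T_n$ with $y\in T_n$. By compactness and Zorn's lemma, one of them is minimal for inclusion. As $C$ is pointed, the corresponding $y$ belongs to $\operatorname{Eff}(f_n,0)\subset\operatorname{Eff}(f_n,\varepsilon_n)$, and $y\in U$. □

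*Remark 4.1* (a) Parts (i) and (ii) give [10, Theorem 4.1] for all $\varepsilon\ge0$ and without upper semicontinuity. This does not conflict with the example in [10, Remark 4.1(b)]. The weak efficient solution set of the limit function there is in fact $(-\infty,0]$, so the inclusion holds.

(b) Theorem 4.1 is only preparatory. The proof of (i) and (ii) is the usual argument for Γ-limits, cf. [14], and (iii) is in the spirit of the descriptions of essential solutions in [18].

We need three lemmas to construct ill-posed families.

**Lemma 4.1** *Let $H=R^k$ and $\varepsilon\ge0$. Let $A_0,A_1\subset S$ be disjoint nonempty compact sets, and let $f$ be a continuous map of $A=A_0\cup A_1$ into a finite-dimensional subspace of $Y$. Let $\Omega\subset\{\theta:|\theta|\le2\}$. Assume that, for each $\theta\in\Omega$,*

(a) *for every $x\in A_0$ there is $y\in A_1$ with $h_\theta(x,y)\le0$;*

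(b) *there is $x\in A_0$ with $h_\theta(x,\cdot)\ge0$ on $A$.*

*Then $f$ has a continuous extension to $S$ with $\Omega\subset E(f,\varepsilon)$.*

*Proof* Let $\tilde f$ be a continuous extension given by Tietze's theorem, and put
$$\chi(z)=\min_{z'\in A}\big\{\|\tilde f(z)-\tilde f(z')\|+2|\Phi(z)-\Phi(z')|+\operatorname{dist}(z,z')\big\}.$$
The function χ is continuous and vanishes on $A$. We use the extension $f=\tilde f+\chi q$. If $z^*\in A$ attains the minimum, then
$$\operatorname{dist}(z,z^*)\le\chi(z),\qquad f_\theta(z^*)\le f_\theta(z)\quad\text{for }|\theta|\le2.$$
The open set $U=\{z:\chi(z)<\operatorname{dist}(z,A_1)\}$ contains $A_0$ and misses $A_1$.

Fix $\theta\in\Omega$. The point $x$ in (b) satisfies $h_\theta(x,z)\ge h_\theta(x,z^*)\ge0$ for all $z\in S$. So $U$ meets $\operatorname{WEff}(f_\theta,\varepsilon)$. If $z\in U$, then $z^*\in A_0$, and (a) gives $y\in A_1$ with
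$$f_\theta(y)\le f_\theta(z^*)-\varepsilon q\le f_\theta(z)-\varepsilon q.$$
Thus $U$ is removable, and Theorem 4.1(iii) applies. □

**Lemma 4.2** *Let $Y_0\subset Y$ be a subspace of finite dimension $r$ containing $q$, and let $Q\subset R^r$ be bounded. There are $b_1,\dots,b_r\in Y_0$ and a continuous map $\sigma:Q\to Y_0$ such that $\xi(b_j-\sigma(u))=-u_j$ for all $u\in Q$ and all $j$.*

*Proof* The convex function $\xi|_{Y_0}$ is differentiable on a dense set [17, Theorem 25.5]. Its gradients span $Y_0^*$. Indeed, if they all annihilate $w\in Y_0$, then $\xi(b\pm w)\ge\xi(b)$ for a dense set of $b$, and hence for all $b\in Y_0$. Taking $b=\mp w$, we get $w\in C\cap(-C)=\{0\}$.

Choose points $b_1,\dots,b_r$ of differentiability with linearly independent gradients. Adding multiples of $q$, we may assume $\xi(b_j)=0$. The map $\Lambda(a)=(-\xi(b_j-a))_{j\le r}$ vanishes at $0$, and $\Lambda'(0)$ is invertible. By upper semicontinuity of the subdifferential [17, Corollary 24.5.1], $\Lambda-\Lambda'(0)$ has arbitrarily small Lipschitz constant on small balls about $0$. The contraction principle therefore gives a continuous right inverse of Λ near $0\in R^r$.

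Replacing every $b_j$ by $\lambda b_j$, with $\lambda>0$, replaces Λ by $\lambda\Lambda(\cdot/\lambda)$. For large λ, the right inverse is then defined on $Q$. □

By a Cantor set we mean a metric space homeomorphic to $\{0,1\}^{\mathbb N}$.

**Lemma 4.3** (i) *A continuous map of a compact metric space into a metric space is injective on some Cantor subset, provided its range is uncountable.*

(ii) *A continuous map of a Cantor set into a metric space is injective or constant on some Cantor subset.*

(iii) *Let $K$ and $P$ be Cantor sets, Ψ a continuous map of $P$ into a normed space, and $\eta>0$. There is a continuous injection $p:K\to P$ such that $\Psi\circ p$ is η-Lipschitz.*

*Proof* Part (i) is classical [7, §36.V]. It gives (ii) if the range is uncountable. Otherwise some fibre is compact and uncountable, and so contains a Cantor set.

For (iii), take successively finer finite partitions $\mathcal K_0=\{K\},\mathcal K_1,\dots$ of $K$ into nonempty clopen sets, such that each member is split at the next step and the mesh tends to zero. Let $\delta_i>0$ be the least distance between two members of $\mathcal K_{i+1}$.

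Every nonempty clopen subset of $P$ contains any finite number of disjoint, arbitrarily small, nonempty clopen sets. So we can inductively assign to the members $J$ of $\mathcal K_i$ disjoint nonempty clopen sets $P_J\subset P$, preserving inclusions, such that
$$\operatorname{diam}P_J\le2^{-i},\qquad\operatorname{diam}\Psi(P_J)\le\eta\delta_i.$$
Let $p(t)$ be the common point of the sets $P_J$ with $t\in J$. The map $p$ is continuous and injective. For $t\ne t'$, let $i$ be the last index for which they lie in one member of $\mathcal K_i$. Then $\|\Psi(p(t))-\Psi(p(t'))\|\le\eta\delta_i\le\eta\operatorname{dist}(t,t')$. □

We can now prove the main result.

**Theorem 4.2** *Let $S$ be a compact metric space, $\Phi:S\to R^k$ continuous, $m=\dim Y\le\infty$ and $\varepsilon\ge0$. The following statements are equivalent.*

(i) *The map Φ is injective and $B_m(\Phi)$ is countable.*

(ii) *For every C-lsc $f:S\to Y$, the problem $(S,f_\theta)$ is fully Hadamard well-posed at level ε for all θ outside a thin set.*

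(iii) *For every continuous $f:S\to Y$, the problem $(S,f_\theta)$ is fully Hadamard well-posed at level ε for Lebesgue almost every θ.*

*Proof* The implication (ii) ⇒ (iii) is clear.

**(I)** We prove (i) ⇒ (ii). Let $N_1$ and $N_2$ be given by Proposition 3.1 and Theorem 3.1, with $N_2=\emptyset$ if $m=\infty$. Put
$$G_x=\{\theta:x\notin\operatorname{WEff}(f_\theta,\varepsilon)\},\qquad N_3=\bigcup_{x\in B_m(\Phi)}\partial^*G_x.$$
By (i) and Lemma 3.2, $N_3$ is thin. We show that $E(f,\varepsilon)\subset N_1\cup N_2\cup N_3$.

Let $\theta\in E(f,\varepsilon)\setminus(N_1\cup N_2)$. By Theorem 4.1(iii) and Proposition 3.1, there are $x\in\operatorname{WEff}(f_\theta,\varepsilon)$ and a nonempty compact set $T\subset S\setminus\{x\}$ satisfying (4). The set $\operatorname{conv}\Phi(T)\subset R^k$ is closed, so it contains $\Phi(x)$.

If $m=\infty$, this already gives $x\in B_m(\Phi)$. If $m<\infty$, note that $T\subset\operatorname{Inf}(f(x),\theta)$ by (2) and (4). Thus $\Phi(T)$ lies in an affine subspace of dimension at most $m-1$, and Carathéodory's theorem again gives $x\in B_m(\Phi)$.

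Take $y\in T$. Since Φ is injective, we can let $v$ be the unit vector in the direction of $\Phi(x)-\Phi(y)$. For $s>0$ and $|w-v|\le1/2$,
$$h_{\theta+sw}(x,y)=-s\,|\Phi(x)-\Phi(y)|\,\langle w,v\rangle<0.$$
Hence $\theta\in\partial^*G_x\subset N_3$.

**(II)** We prove (iii) ⇒ (i). Assume that (i) fails. It suffices to satisfy the hypotheses of Lemma 4.1 with a set Ω of positive measure.

If $\Phi(x)=\Phi(y)$ for some $x\ne y$, take $A_0=\{x\}$, $A_1=\{y\}$, $f(x)=0$ and $f(y)=-\varepsilon q$. Then $h_\theta(x,y)=0$ and $h_\theta(x,x)=\varepsilon$ for all θ, so Ω can be the whole ball. From now on, Φ is injective and $B_m(\Phi)$ is uncountable.

*Step 1: a Cantor set of simplices.* For each $x\in B_m(\Phi)$, choose a representation
$$\Phi(x)=\sum_{j=1}^r\alpha_j\Phi(y_j),\qquad\sum_{j=1}^r\alpha_j=1,\tag{7}$$
with $\alpha_j\ge0$, $y_j\ne x$ and $r$ least possible. Then $2\le r\le m$, the $\alpha_j$ are positive, and the $\Phi(y_j)$ are affinely independent.

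For integers $r\ge2$ and $i\ge1$, consider the tuples $p=(x,y_1,\dots,y_r)\in S^{r+1}$ such that (7) holds with all $\alpha_j\ge1/i$, and the Gram determinant of the vectors $\Phi(y_j)-\Phi(y_1)$, $j\ge2$, is at least $1/i$. These tuples form a compact set, and the entries of each tuple are distinct. For some $r\le m$ and some $i$, the first entry takes uncountably many values on this set.

By Lemma 4.3(i) and (ii), this set contains a Cantor set $P$ on which the coordinate $x$ is injective and each coordinate $y_j$ is constant or injective. Put $\kappa_j=1$ if $y_j$ is constant on $P$, and $\kappa_j=2$ if it is injective.

For $p\in P$, the vectors $e_j(p)=\Phi(y_j)-\Phi(x)$ span a space $L(p)$ of dimension $r-1$. The orthogonal projection $\Pi(p)$ onto $L(p)^\perp$ depends continuously on $p$. Fix $p^0\in P$ and put $L=L(p^0)$. Since $\sum_j\alpha_je_j(p^0)=0$ with positive coefficients, there is $\eta\in(0,1/4]$ such that
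$$\max_j\langle u,e_j(p^0)\rangle\ge7\eta|u|\quad\text{for all }u\in L.\tag{8}$$
Replace $P$ by a small clopen neighborhood of $p^0$. We may then assume that the ranges of the $r+1$ coordinates are pairwise disjoint and that
$$|e_j(p)-e_j(p^0)|\le\eta,\qquad\|\Pi(p)-\Pi(p^0)\|\le\eta\qquad(p\in P),\tag{9}$$
where the last norm is the operator norm.

Let $K$ be a Cantor set of positive $(r-1)$-dimensional measure in the unit ball of $L$. By Lemma 4.3(iii), there is a continuous injection
$$t\mapsto p(t)=(x(t),y_1(t),\dots,y_r(t))$$
of $K$ into $P$ such that $\Phi(x(t))$, all $\Phi(y_j(t))$ and $\Pi(t):=\Pi(p(t))$ are η-Lipschitz in $t$. Then $e_j(t):=e_j(p(t))$ is $2\eta$-Lipschitz.

*Step 2: the objective.* Put $\tau_j(t)=\langle t,e_j(t)\rangle$. For $t,t'\in K$, (9) gives
$$\tau_j(t')-\tau_j(t)=\langle t'-t,e_j(t')\rangle+\langle t,e_j(t')-e_j(t)\rangle\ge\langle t'-t,e_j(p^0)\rangle-3\eta|t'-t|.$$
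By (8), it follows that $\max_j(\tau_j(t')-\tau_j(t))\ge4\eta|t'-t|$.

Since $r\le m$, there is an $r$-dimensional subspace $Y_0\subset Y$ containing $q$. Lemma 4.2 gives points $b_j\in Y_0$ and a continuous map $a:K\to Y_0$ with
$$\xi(b_j-a(t))=-\kappa_j\tau_j(t),\qquad j=1,\dots,r.$$
By subadditivity, $\xi(a(t')-a(t))\ge\xi(b_j-a(t))-\xi(b_j-a(t'))$. Therefore
$$D(t,t'):=\xi(a(t')-a(t))\ge\max_j\kappa_j(\tau_j(t')-\tau_j(t))\ge4\eta|t'-t|.\tag{10}$$

Let $A_0=x(K)$ and $A_1=\bigcup_jy_j(K)$, and define
$$f(x(t))=a(t),\qquad f(y_j(t))=\begin{cases}b_j-\varepsilon q,&\text{if }\kappa_j=1,\\ a(t)-(\tau_j(t)+\varepsilon)q,&\text{if }\kappa_j=2.\end{cases}$$
The ranges of the coordinates are disjoint compact sets, and the injective coordinates are homeomorphisms onto their ranges. So $f$ is well defined and continuous on $A_0\cup A_1$. In both cases,
$$h_\theta(x(t),y_j(t))=-\tau_j(t)+\langle\theta,e_j(t)\rangle=\langle\theta-t,e_j(t)\rangle.\tag{11}$$
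A combination of the $e_j(t)$ with positive coefficients vanishes. Hence, for every θ and $t$, one of the numbers (11) is nonpositive. This is condition (a) of Lemma 4.1.

*Step 3: the set of parameters.* Let
$$\Omega=\{t+\Pi(t)s:t\in K,\ s\in L^\perp,\ |s|\le1\}.$$
Take $\theta=t+\Pi(t)s\in\Omega$. Then $|\theta|\le2$, and all the numbers (11) vanish. In particular, $h_\theta(x(t),\cdot)=0$ on $y_j(K)$ when $\kappa_j=1$. For $t'\in K$, (10) gives
$$h_\theta(x(t),x(t'))\ge D(t,t')+\varepsilon-2\eta|t'-t|\ge0.$$
If $\kappa_j=2$, then $\tau_j(t')-\tau_j(t)\le D(t,t')/2$ by (10). Since $\langle\theta,e_j(t)\rangle=\tau_j(t)$, we get
$$\begin{aligned}h_\theta(x(t),y_j(t'))&=D(t,t')-\tau_j(t')+\tau_j(t)+\langle\theta,\Phi(y_j(t'))-\Phi(y_j(t))\rangle\\&\ge\tfrac12D(t,t')-2\eta|t'-t|\ge0.\end{aligned}$$
Thus condition (b) of Lemma 4.1 holds with $x=x(t)$.

Finally, the compact set $\Omega_0=\{t+s:t\in K,\ s\in L^\perp,\ |s|\le1\}$ has positive measure in $R^k$, and Ω is its image under
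$$t+s\mapsto t+s+(\Pi(t)-\Pi(p^0))s.$$
By (9) and the Lipschitz property of Π, the last term is a Lipschitz function of $t+s$ with constant at most $2\eta\le1/2$. So the map has a 2-Lipschitz inverse, and the compact set Ω has positive measure. By Lemma 4.1, (iii) fails. □

**Corollary 4.1** *Let $S\subset R^d$ be compact and $\varepsilon\ge0$.*

(i) *For every C-lsc $f:S\to Y$ and almost every $(z,\rho)\in R^d\times(0,\infty)$, the problem $(S,f+\rho|\cdot-z|^2q)$ is fully Hadamard well-posed at level ε.*

(ii) *If $S$ has interior points, then the least $k$ for which some continuous $\Phi:S\to R^k$ has the properties in Theorem 4.2 is $d$ for $m=1$, and $d+1$ for $2\le m\le\infty$.*

*Proof* (i) The map $\Phi(x)=(x,|x|^2)$ is injective, and $B_m(\Phi)=\emptyset$ by strict convexity. For $\theta=(-2\rho z,\rho)$, the function $f_\theta$ differs from $f+\rho|\cdot-z|^2q$ by a constant. Since $(z,\rho)\mapsto\theta$ is a diffeomorphism of $R^d\times(0,\infty)$, Theorem 4.2 gives the assertion.

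(ii) The upper bounds come from $\Phi(x)=x$ for $m=1$, and from the map in (i) for $m\ge2$. By invariance of domain, injectivity requires $k\ge d$. If $k=d$, the same theorem shows that $\Phi(\operatorname{int}S)$ is open. Each of its points is then the midpoint of two others, so $B_2(\Phi)$ is uncountable. □

*Remark 4.2* (a) The condition in Theorem 4.2 changes with every additional criterion. Let $m<\infty$ and let $V$ be the vertex set of an $m$-simplex in $R^m$. Affine independence is an open and dense condition. So the theorem of Kuratowski and Mycielski [6, Theorem 19.1] gives a Cantor set $S_0$ in the interior of the simplex such that any $m+1$ distinct points of $S=S_0\cup V$ are affinely independent. For $\Phi(x)=x$, we have $B_m(\Phi)=\emptyset$ and $B_{m+1}(\Phi)\supset S_0$. This family has the properties in Theorem 4.2 for $m$ criteria, but not for $m+1$.

(b) If $m\ge k+1$ and Φ is injective, then $S\setminus B_m(\Phi)$ consists of the points mapped to extreme points of $\operatorname{conv}\Phi(S)$. Up to the countable exception, Theorem 4.2(i) is then the classical condition for $1,\Phi_1,\dots,\Phi_k$ to be a Korovkin set, see [2].

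(c) The exceptional set in Theorem 4.2(ii) depends on $f$ and ε, but not on the sequences $\{f_n\}$ and $\{\varepsilon_n\}$. The bound $k-1$ on its dimension is attained. If $S$ has two points, Φ is injective and $f=0$, then $E(f,0)$ is a hyperplane.

A compact metric space need not embed in any $R^k$, but it always embeds in the unit sphere of $\ell_2$. The following result therefore applies to every compact metric feasible set.

**Theorem 4.3** *Let Φ be a continuous injection of the compact metric space $S$ into the unit sphere of $\ell_2$, let $f:S\to Y$ be C-lsc and let $\varepsilon\ge0$. Then $(S,f_\theta)$ is fully Hadamard well-posed at level ε for all $\theta\in\ell_2$ outside countably many Lipschitz hypersurfaces.*

*Proof* If $T\subset S\setminus\{x\}$ is nonempty and compact, then
$$\max_{y\in T}\langle\Phi(x),\Phi(y)\rangle<1=|\Phi(x)|^2.$$
So (4) cannot hold. By Proposition 3.1 and Theorem 4.1(iii), $E(f,\varepsilon)\subset N_1$. □
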